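\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fourcycle}[4]{%
\begin{tikzpicture}[baseline=-0.5ex, >=triangle 45]
  \node[draw] (n1) at (-0.9,0.9)  {$X_1$};
  \node[draw] (n2) at (0.9,0.9)   {$X_2$};
  \node[draw] (n3) at (-0.9,-0.9) {$X_3$};
  \node[draw] (n4) at (0.9,-0.9)  {$X_4$};
  \draw (n#1) -- (n#2);
  \draw (n#1) -- (n#3);
  \draw (n#2) -- (n#4);
  \draw[->] (n#3) -- (n#4);
  \node at (0,1.7) {$C_{#1#3}$};
\end{tikzpicture}}

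\title{A short proof of an impossibility of ranking \\ in generalized tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Self-consistency asks a ranking of players to reward both better results and stronger opponents. Order preservation asks that a comparison of two players which holds in both halves of a season should hold in the whole season, provided that everybody plays the same number of matches in each half. Csat\'o has proved that no scoring method has both properties on the domain of all generalized tournaments. We give a shorter proof. A season of four players is halved in two ways, so that one player is above another in both halves of the first division, and below in both halves of the second. Up to the names of the players, only one tournament of four matches has to be examined. The argument extends to any fixed number of players above four, whereas the axioms are compatible for at most three players.

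\medskip
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\noindent \textbf{\emph{MSC} class}: 91A80, 91B14
\end{abstract}

\section{Introduction} \label{Sec1}

This note is concerned with ranking the players of a generalized tournament, in which some pairs may meet several times and others not at all. In a Swiss-system chess tournament, for example, two players can collect the same number of points against quite different opponents.

Two requirements will be considered. \emph{Self-consistency} \citep{ChebotarevShamis1997} gives credit for better results and for stronger opponents, where strength is measured by the ranking itself. \emph{Order preservation} \citep{GonzalezDiaz2014} carries the comparison of two players over from the halves of a season to the whole. \citet[Theorem~4.1]{Csato2019b} has shown that they are incompatible. His proof, the only one known to us, examines two different tournaments and then their sum. It draws on self-consistency in seven steps, and needs order preservation for two pairs of players.

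Our proof draws on self-consistency in three steps, all in the same tournament of four matches, and needs order preservation for one pair of players. Self-consistency is never applied to the aggregated tournament. Instead, the latter is written as a sum in two ways, which lead to opposite conclusions.

Two ingredients come from earlier work. The tournament of four matches and the three steps of its analysis are those used by \citet[Example~3.3 and Theorem~3.1]{Csato2019a} against another axiom, independence of irrelevant matches. They are given in full below. Cancelling results by adding reversed or relabelled problems is familiar from characterizations of the Borda rule \citep{Young1974, NitzanRubinstein1981}. \citet[Propositions~4.1 and 4.2]{Csato2019b} combines these ingredients, but obtains only a weaker impossibility from them, which also assumes neutrality, symmetry, and a stronger form of order preservation. Our contribution is the double decomposition \eqref{eq1}, which makes all three extra assumptions unnecessary.

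Section~\ref{Sec2} describes the model, and Section~\ref{Sec3} states the axioms. Section~\ref{Sec4} proves the theorem and then discusses the number of players. Section~\ref{Sec5} concludes.

\section{Ranking problems and scoring methods} \label{Sec2}

We work in the model of \citet{Csato2019b}. Let $N = \{ X_1, \dots, X_n \}$ be the \emph{set of players}. A \emph{round} is a nonnegative $n \times n$ matrix $T = [t_{ij}]$ with zero diagonal, where $t_{ij} + t_{ji} = 1$ if $X_i$ and $X_j$ meet, and $t_{ij} + t_{ji} = 0$ otherwise. If they meet, $t_{ij}$ is the result of $X_i$; a win, a draw, and a loss are worth $1$, $1/2$, and $0$, respectively. A player may have several opponents in a round.

A \emph{ranking problem} is a pair $(N,A)$, where $A = \sum_p T^{(p)}$ is a finite sum of rounds. We denote it simply by $A$, and write $\mathcal{R}^n$ for the set of ranking problems with $n$ players. The set of opponents of $X_i$ in round $p$ is $O_i^{(p)}$. Players $X_i$ and $X_j$ meet $m_{ij} = a_{ij} + a_{ji}$ times, so $X_i$ plays $d_i = \sum_j m_{ij}$ matches.

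A \emph{scoring method} $f: \mathcal{R}^n \to \mathbb{R}^n$ gives the score $f_i(A)$ to player $X_i$, a higher score meaning a better rank.

\section{The two axioms} \label{Sec3}

Both properties are used in the form of \citet[Axioms~3.3 and 4.4]{Csato2019b}.

\begin{axiom} \label{Axiom31}
\emph{Self-consistency} ($SC$) \citep{ChebotarevShamis1997}:
Scoring method $f$ is \emph{self-consistent} if the following holds for every sum of rounds $A = \sum_p T^{(p)}$ and all $X_i, X_j \in N$. Suppose that for each $p$ there is a bijection $h^{(p)}: O_i^{(p)} \to O_j^{(p)}$ such that
\[
t_{ik}^{(p)} \geq t_{j \ell}^{(p)} \quad \text{and} \quad f_k(A) \geq f_\ell(A) \qquad \text{whenever } h^{(p)}(X_k) = X_\ell.
\]
Then $f_i(A) \geq f_j(A)$. If at least one of the displayed inequalities is strict, then $f_i(A) > f_j(A)$.
\end{axiom}

If two players have the same opponents, the bijection can be the identity, and only their results have to be compared.

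\begin{axiom} \label{Axiom32}
\emph{Order preservation} ($OP$) \citep{GonzalezDiaz2014}:
Scoring method $f$ satisfies \emph{order preservation} if the following holds for all $X_i, X_j \in N$ and all $A, A' \in \mathcal{R}^n$ such that every player has the same number $m$ of matches in $A$ and in $A'$. If $f_i(A) \geq f_j(A)$ and $f_i(A') \geq f_j(A')$, then $f_i(A+A') \geq f_j(A+A')$. The last inequality is strict if at least one of the first two is.
\end{axiom}

\section{The impossibility result} \label{Sec4}

\subsection{Two ways of halving a season} \label{Sec41}

The proof rests on four labellings of a single tournament.

\begin{figure}[htbp]
\centering
\caption{The ranking problems of Example~\ref{Examp41}}
\label{Fig41}
\medskip
\fourcycle{1}{2}{3}{4} $\;+\;$ \fourcycle{1}{2}{4}{3} $\;\;=\;\;$
\fourcycle{2}{1}{3}{4} $\;+\;$ \fourcycle{2}{1}{4}{3}
\end{figure}

\begin{example} \label{Examp41}
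For $\{ i,j \} = \{ 1,2 \}$ and $\{ k,\ell \} = \{ 3,4 \}$, let $C_{ik} \in \mathcal{R}^4$ consist of one round, in which $X_k$ defeats $X_\ell$, and the matches $X_i$--$X_j$, $X_i$--$X_k$, and $X_j$--$X_\ell$ are drawn. Figure~\ref{Fig41} shows these problems, with a line for a draw and an arrow from the winner to the loser. They satisfy
\begin{equation} \label{eq1}
C_{13} + C_{14} = C_{23} + C_{24}.
\end{equation}
Indeed, on both sides $X_1$ and $X_2$ draw twice, each of them draws once with $X_3$ and once with $X_4$, while $X_3$ and $X_4$ defeat each other once.
\end{example}

\begin{theorem}[\citealp{Csato2019b}] \label{Theo41}
Self-consistency and order preservation are incompatible: already on $\mathcal{R}^4$, every scoring method violates at least one of them.
\end{theorem}

\begin{proof}
Suppose that $f$ satisfies $SC$ and $OP$. Consider the scores in any of the problems $C_{ik}$.
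\begin{enumerate}[label=\emph{\alph*})]
\item
Both $X_k$ and $X_j$ draw with $X_i$. Against $X_\ell$, the former wins and the latter draws. Hence $f_k > f_j$ by $SC$.
\item
Both $X_i$ and $X_\ell$ draw with $X_j$. Against $X_k$, the former draws and the latter loses. Hence $f_i > f_\ell$ by $SC$.
\item
Player $X_i$ draws with $X_j$ and $X_k$, while $X_j$ draws with $X_i$ and $X_\ell$. If $f_j \geq f_i$, then $f_k > f_j \geq f_i > f_\ell$, so $SC$ with the bijection $X_j \mapsto X_i$, $X_k \mapsto X_\ell$ gives $f_i > f_j$, a contradiction. Hence $f_i > f_j$.
\end{enumerate}
Thus $X_1$ is strictly above $X_2$ in $C_{13}$ and $C_{14}$, and strictly below $X_2$ in $C_{23}$ and $C_{24}$. Everybody plays two matches in each of these problems, so $OP$ places $X_1$ both strictly above and strictly below $X_2$ in the common sum \eqref{eq1}, which is impossible.
\end{proof}

Note that $f$ is not assumed to be independent of the names of the players. Steps \emph{a})--\emph{c}) are valid for each choice of $i$ and $k$ separately.

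\begin{remark} \label{Rem41}
The proof needs only a part of each axiom. Self-consistency is used only in its strict form, and only where no pair of players meets twice. From order preservation, it suffices that a player who is strictly above another in \emph{both} halves remains strictly above in their sum. The original proof, in contrast, relies on what $OP$ prescribes for players tied in one or both halves.
\end{remark}

\subsection{The number of players} \label{Sec42}

Theorem~\ref{Theo41} is the full result of \citet{Csato2019b}, whose counterexample also has four players. As a supplement, we settle the case of any other fixed $n$.

\begin{proposition} \label{Prop41}
If $n \geq 5$, then no scoring method on $\mathcal{R}^n$ satisfies both $SC$ and $OP$.
\end{proposition}

\begin{proof}
Regard $C_{ik}$ as a round in which $X_5, \dots, X_n$ do not play. Let $D$ be the round consisting of a draw for each pair that contains at least one of $X_5, \dots, X_n$. Put $A_{ik} = 3C_{ik} + 2D$, a sum of five rounds. Each of the first four players has $6 + 2(n-4) = 2(n-1)$ matches in $A_{ik}$, and each of the others has $2(n-1)$, too.

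In $D$, the first four players have identical results against identical opponents. Therefore, steps \emph{a})--\emph{c}) apply to $A_{ik}$, with the same bijections as before in the three copies of $C_{ik}$, and the identity in the two copies of $D$. So $SC$ implies $f_i(A_{ik}) > f_j(A_{ik})$. Since $A_{13} + A_{14} = A_{23} + A_{24}$ by \eqref{eq1}, $OP$ again places $X_1$ both strictly above and strictly below $X_2$.
\end{proof}

For fewer players, one can use the generalized row sum method of \citet{Chebotarev1994}. Its self-consistency is known \citep{ChebotarevShamis1998}, but we include the short verification.

\begin{proposition} \label{Prop42}
If $n \leq 3$, then some scoring method on $\mathcal{R}^n$ satisfies both $SC$ and $OP$.
\end{proposition}

\begin{proof}
Let $s_i(A) = \sum_k (a_{ik} - a_{ki})$, and define $f(A)$ by the linear system
\begin{equation} \label{eq2}
(1 + d_i) f_i = s_i + \sum_k m_{ik} f_k \qquad (i = 1, \dots, n).
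\end{equation}
Its matrix is strictly diagonally dominant, so it has a unique solution.

If $A = \sum_p T^{(p)}$, the right-hand side of \eqref{eq2} equals
\[
\sum_p \sum_{X_k \in O_i^{(p)}} \left( 2 t_{ik}^{(p)} - 1 + f_k \right).
\]
Under the hypothesis of Axiom~\ref{Axiom31}, $d_i = d_j$, and each term of this sum is at least the corresponding term for $X_j$. A strict inequality in the hypothesis makes one term strictly larger. This proves $SC$.

Now suppose that $d_1 = \dots = d_n$. As $n \leq 3$, every pair meets the same number $c$ of times; for $n = 3$, this follows from $m_{12} + m_{13} = m_{12} + m_{23} = m_{13} + m_{23}$. Then \eqref{eq2} yields $(1 + cn)(f_i - f_j) = s_i - s_j$. Consequently, $f$ and $s$ give the same ranking in each of the problems $A$, $A'$, and $A + A'$ of Axiom~\ref{Axiom32}, and $OP$ follows from $s(A+A') = s(A) + s(A')$.
\end{proof}

\section{Conclusions} \label{Sec5}

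The conflict between self-consistency and order preservation has a simple source. In Example~\ref{Examp41}, self-consistency favours whichever of $X_1$ and $X_2$ has drawn with the winner of the only decisive match. Over the season, $X_3$ and $X_4$ win once each, so the matches can be grouped to give this advantage in both halves to $X_1$, or in both halves to $X_2$. No ranking of the season agrees with both groupings (Theorem~\ref{Theo41}).

For users of a self-consistent method, this means that leading a rival in both halves of a season may reflect nothing more than the way the matches were divided. On the domain of all ranking problems with $n$ players, the two axioms can be reconciled exactly when $n \leq 3$ (Theorem~\ref{Theo41}, Propositions~\ref{Prop41} and \ref{Prop42}). Dropping the requirements of order preservation on tied players does not remove the conflict (Remark~\ref{Rem41}).

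\end{document}
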